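# Below the Demeaned Fourier Bound: Sharp Detection Limits in Factor Models with Hard-Edged Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang et al. (2025) study changes of size $1/n$ in the factor loadings of an $n\times n$ image and present this scale as a lower bound for anomaly detection. We determine how far below it one can go. Suppose that the background has a fixed number of unknown, bounded, strong factors. Suppose also that the loading change has amplitude at most $1/n$ and spectrum in a known mask of $D$ off-axis frequencies. For independent errors with densities of uniformly bounded variation, no test reliably detects anomalies of mean absolute size below a constant multiple of $n^{-3/2}\min(D,n)^{1/4}$. This rate is attained for every known symmetric error density that is positive and Lipschitz on a closed interval and zero outside it, such as that of uniform quantization noise. For uniform noise, every anomaly of size $Cn^{-5/4}$ is detectable, with no mask or amplitude restriction. The test measures the volume of the set of backgrounds consistent with the data. It rests on a finite-sample theorem for regression with uniform noise that holds for every design.

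## 1. Introduction

Reconstruction-based anomaly detection fits a normal background to an image and examines the residual. Its sensitivity is limited by the pixel noise and by the uncertainty in the background. Factor models make it possible to measure both effects.

Recently, Fang et al. (2025) adapted the Fourier test of Fu et al. (2023) to $H\times W$ images. They analyse local alternatives of size $(HW)^{-1/2}$, describe this scale as a detection lower bound, and build a detector around a sparse Fourier mask. For Gaussian noise, a two-point argument shows that this scale cannot be improved. Their assumptions, however, also admit noise whose density drops abruptly to zero. The error of a subtractively dithered quantizer, for example, is exactly uniform (Gray & Stockham, 1993).

Take $H=W=n$ and uniform noise. If the background is known, a single residual outside the noise range proves an anomaly, and changes of size $n^{-2}$ are detectable. If it is unknown, each loading is seen in only $n$ pixels and is uncertain to order $1/n$. This suggests that the scale $1/n$ survives after all.

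In this paper, we show that neither scale is the limit. For the model of Section 2, with a mask of $D$ frequencies, the limit is

$$\tau_{n,D}=n^{-3/2}\min(D,n)^{1/4}.\tag{1}$$

It runs from $(HW)^{-3/4}$ to $(HW)^{-5/8}$. Knowing that the anomaly lies in a mask improves the rate only when the mask keeps $o(n)$ of the $n^2$ frequencies.

We make two contributions.

- **Theoretical Contributions.** We prove that (1) is a lower bound for every off-axis mask and all independent errors with densities of uniformly bounded variation. We attain it for a class of known hard-edged densities. For uniform noise, the rate $n^{-5/4}$ holds against arbitrary anomalies.

- **Methodological Contributions.** We give a finite-sample test between any two nested linear models with uniform noise on $[-1,1]$. With $d$ nuisance and $\ell$ tested parameters, it detects every departure of total absolute size $C\sqrt d\,\min(d,\ell)^{1/4}$, whatever the design and the number of observations.

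Appendix A discusses earlier work. Section 2 sets up the hypotheses and the statistic, and Section 3 states the results. Section 4 builds the test for images. All proofs are in Appendix B.

## 2. Preliminaries

All norms $\|\cdot\|_p$ are entrywise, and $\operatorname{dist}_1$ is distance in $\|\cdot\|_1$. We write $x_T$ for the restriction of $x$ to the index set $T$.

### 2.1. Hypothesis Testing

Fix an integer $R\ge1$ and a constant $\kappa\ge2$. Let $\mathcal B$ be the set of $n\times R$ matrices $\Lambda$ with $\|\Lambda\|_\infty\le\kappa$ and $\Lambda^\top\Lambda\succeq(n/\kappa)I$. We observe $X=M+\varepsilon\in\mathbb R^{n\times n}$. The null hypothesis is

$$\mathbb H_0:\quad M\in\mathcal N=\{\Lambda F^\top:\Lambda,F\in\mathcal B\}.$$

We measure an anomaly by the mean absolute part of the image that no $R$-factor model explains:

$$\rho(M)=n^{-2}\min_{\operatorname{rank}L\le R}\|M-L\|_1 .$$

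A *mask* is a nonempty set $S=-S\subset(\mathbb Z_n\setminus\{0\})^2$. Put $D=|S|$, and let $\mathcal U_S$ be the $D$-dimensional space of real images with discrete Fourier transform supported on $S$. Excluding the axes means that rows and columns are demeaned. The local alternative $\mathcal A(S,\tau)$ consists of all images

$$M_{hw}=(\lambda_h+g_{hw})^\top F_w,\qquad g\in\mathcal U_S^R,\quad \|g\|_\infty\le 1/n,\quad \rho(M)\ge\tau,$$

where $\lambda_h$ and $F_w$ are the rows of some $\Lambda,F\in\mathcal B$. These loading changes are at or below the scale $(HW)^{-1/2}$ at every pixel. The unrestricted alternative is $\mathcal A(\tau)=\{M:\rho(M)\ge\tau\}$. With the infimum taken over randomized tests, define

$$\operatorname{Risk}(\mathcal A)=\inf_\psi\Big[\sup_{M\in\mathcal N}E_M\psi+\sup_{M\in\mathcal A}E_M(1-\psi)\Big].$$

### 2.2. Test Statistic

We first define the statistic for a linear model. Let $V\subset V'\subset\mathbb R^m$ be subspaces with $\dim V\le d$ and $\dim V'-\dim V\le\ell$, where $d,\ell\ge1$. Put $k=\min(d,\ell)$. We observe $X=M+U$, where $M\in V'$ and $U$ is uniform on $[-1,1]^m$. Let

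$$\Phi(x)=\operatorname{vol}_V\{v\in V:\|x-v\|_\infty\le1\},$$

with counting measure if $V=\{0\}$. Let $z(x)$ be the orthogonal projection of $x$ on $(V')^\perp$, and let $\mu(z)=E[\log\Phi(U)\mid z(U)=z]$. For $\beta\in(0,1)$, the *volume test* rejects $M\in V$ when

$$\log\Phi(X)<\mu(z(X))-\sqrt{k/\beta}.\tag{2}$$

Intuitively, a faint anomaly need not rule out every normal background, but it makes the set of consistent backgrounds unusually small.

## 3. Asymptotic Theory

Sections 3.1 and 3.2 give finite-sample results for the linear model of Section 2.2. For images, we use two conditions on the errors.

**(i) Hard edges.** The errors are i.i.d. with a fixed, known density $p$. It vanishes outside $[-1,1]$, is positive and Lipschitz on $[-1,1]$, and satisfies $p(-1)=p(1)$.

**(ii) Bounded variation.** The errors are independent, and each has a density of total variation at most $\nu$.

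Condition (i) covers uniform and symmetrically truncated Gaussian noise, and it implies (ii). Condition (ii) covers all unimodal densities bounded by $\nu/2$.

### 3.1. Null Distribution

**Proposition 3.1.** *Almost surely, $\operatorname{Var}(\log\Phi(U)\mid z(U))\le k$. Hence the test (2) rejects with probability at most $\beta$ for every $M\in V$.*

The fluctuation of the log-volume is governed by the smaller of the two dimensions. This produces the minimum in (1).

### 3.2. Power in Linear Models

**Proposition 3.2.** *For every subspace $V$ of dimension at most $d$, there is a randomized estimator $Y$, computed from $X=M+U$, such that*

$$E\exp\big(t\langle s,Y-M\rangle\big)\le e^{28dt^2}$$

*for all $M\in V$, $s\in[-1,1]^m$ and $|t|\le1/8$.*

Thus any fixed bounded contrast can be estimated with error $O(\sqrt d)$. The next theorem shows that the volume test finds an anomaly without knowing which contrast to use.

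**Theorem 3.3.** *Let $C_\beta=16\big(1+2\beta^{-1/2}+\log(2/\beta)\big)$. If $M\in V'$ and*

$$\operatorname{dist}_1(M,V)\ge C_\beta\sqrt d\,k^{1/4},$$

*then the test (2) rejects with probability at least $1-2\beta$.*

With $V'=\mathbb R^m$, this is a lack-of-fit test at distance $O(d^{3/4})$. The order in Theorem 3.3 cannot be improved for all designs, as noted at the end of Appendix B.5.

### 3.3. Asymptotic Local and Global Power

**Theorem 3.4.** *Assume (i), and let $\alpha\in(0,1)$. There are $C_*$ and $n_0$, depending only on $\alpha,R,\kappa,p$, such that the following hold for $n\ge n_0$.*

*(a) For every mask $S$, $\operatorname{Risk}(\mathcal A(S,C_*\tau_{n,D}))\le\alpha$.*

*(b) If $p$ is uniform, then $\operatorname{Risk}(\mathcal A(C_*n^{-5/4}))\le\alpha$.*

For a bounded number of frequencies, part (a) improves the scale $1/n$ by a factor $\sqrt n$. Part (b) improves it by $n^{1/4}$ with no knowledge of the anomaly's shape or location.

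### 3.4. Detection Lower Bound

**Theorem 3.5.** *Assume (ii), and let $\alpha\in(0,1)$. There are $c_*>0$ and $n_0$, depending only on $\alpha,R,\kappa,\nu$, such that for $n\ge n_0$ and every mask $S$,*

$$\operatorname{Risk}(\mathcal A(S,c_*\tau_{n,D}))\ge1-\alpha.$$

*In particular, $\operatorname{Risk}(\mathcal A(c_*n^{-5/4}))\ge1-\alpha$.*

Both parts of Theorem 3.4 are therefore sharp up to constants. The proof also explains the exponents. Only about $n$ pixels carry information, and the unknown background blurs each of them by about $1/n$.

## 4. Methodology

We now construct the test of Theorem 3.4. For $L=\Lambda F^\top\in\mathcal N$, let $P_\Lambda$ be the orthogonal projection on the column space $\operatorname{col}\Lambda$, and let $B_\Lambda=I-P_\Lambda$. The residual operator and the tangent space at $L$ are

$$Q_Lx=B_\Lambda xB_F,\qquad V_L=\ker Q_L=\{\Lambda b^\top+aF^\top:a,b\in\mathbb R^{n\times R}\}.$$

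The constants $J$ and $\pi_0\le1/3$ below are fixed in Appendix B.4.

**Sampling.** Assign each pixel independently to $A$, $A'$ or $T$, with probabilities $1/3$, $1/3$ and $\pi_0$. The other pixels are unassigned.

**Screening.** A candidate $x$ *violates* pixel $i$ if $|X_i-x_i|>1$. Let $\mathcal P$ be a maximal $n$-separated subset of $\mathcal N$ in $\ell_1$. Choose $\tilde L=\tilde\Lambda\tilde F^\top\in\mathcal P$ with the fewest violations on $A$. Reject if it has more than $Jn$ of them, or if $\|X\|_\infty>R\kappa^2+1$.

**Flattening.** Let $J'$ be a constant bounding the entries of $LP_{F'}$ and $P_{\Lambda'}L$ for all $L\in\mathcal N$ and $\Lambda',F'\in\mathcal B$. Take a maximal $1$-separated subset, in $\ell_1$, of $\{x\in\operatorname{col}\tilde F:\|x\|_\infty\le J'\}$. Fit each row of $X$ by the member with the fewest violations on $A'$, and call the resulting matrix $\hat M^r$. Fit the columns in the same way from $\operatorname{col}\tilde\Lambda$ to get $\hat M^c$. Put $\hat M=\hat M^r+\hat M^cB_{\tilde F}$.

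Let $c_p=2p(1)$. Define $\Psi$ by $\Psi(-1)=-1$, with $\Psi'=2p$ on $[-1,1]$ and $\Psi'=c_p$ elsewhere. Set

$$X'_i=c_p\hat M_i+\Psi(X_i-\hat M_i).$$

For uniform noise, $X'=X$ and this step can be skipped.

**Volume test.** Apply (2) to $X'_T$, with $V=(V_{\tilde L})_T$ and $d=2Rn$. For part (a), take

$$V'=V+\{(g_{hw}^\top\tilde F_w)_{(h,w)\in T}:g\in\mathcal U_S^R\},\qquad \ell=RD.$$

For part (b), take $V'=\mathbb R^T$ and $\ell=n^2$.

## 5. Conclusion

For square images with a fixed number of bounded strong factors, hard-edged noise lowers the detection limit from $1/n$ to $n^{-3/2}\min(D,n)^{1/4}$. No independent noise with densities of uniformly bounded variation lowers it further. The upper bounds use a known noise density, and the unrestricted one is proved only for uniform noise. We make no claim that the tests are computationally efficient.

## A. Related Work

**Factor Model.** The tests of Fu et al. (2023) and Fang et al. (2025) operate at the inverse square root of the number of observations. Fan et al. (2024) test for loading breaks under weak factors. These procedures do not exploit the support of the noise. For Gaussian noise, the cost $D^{1/4}$ of testing in $D$ dimensions is classical (Baraud, 2002) and has no plateau like the one in (1).

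**Nonregular Noise.** Parameter-dependent support is known to give faster rates in parametric models (Hirano & Porter, 2003). Shimizu & Otsu (2024) derive optimal tests there, with a fixed number of regular nuisance parameters. Yi & Neykov (2021) bound the estimation error in regression with uniform noise and a random design of growing dimension.

The closest work is on boundary models. Reiß & Selk (2017) estimate linear functionals without bias, faster than the boundary itself can be estimated. Reiß & Wahl (2019) find minimax rates for testing a known boundary against Hölder alternatives. Proposition 3.2 follows their idea of correcting a preliminary fit by counting boundary crossings. Our null hypothesis instead has a growing number of nonregular nuisance parameters, and these set the rate.

**Tools.** Proposition 3.1 applies a variance bound of Fradelizi et al. (2020), which derives from Borell (1973). The comparison of two sampling rates in Appendix B.2 is the technique of Clarkson & Shor (1989), and the rounding identity is standard in dithering (Gray & Stockham, 1993). Lemma B.2 follows the local-entropy method of Le Cam and Birgé (Birgé, 1983).

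## B. Proofs

### B.1. Proof of Proposition 3.1

We use Corollary 5.4 of Fradelizi et al. (2020): if $Z\in\mathbb R^j$ has density $f$, and $f^s$ is concave on its convex support for some $s>0$, then

$$\operatorname{Var}(\log f(Z))\le\sum_{i=1}^j(1+is)^{-2}.$$

The function $\Phi$ is invariant under shifts in $V$. The projection of $U$ on $V^\perp$ has density $2^{-m}\Phi$. By Brunn's concavity principle, $\Phi^{1/d}$ is concave on its support.

Given $z(U)=z$, the projection $y$ of $U$ on $V'\cap V^\perp$ has density proportional to $\Phi(y+z)$, in dimension at most $\ell$. The conditional variance of $\log\Phi(U)$ is therefore at most

$$\sum_{i=1}^\ell\frac{d^2}{(d+i)^2}\le\min(\ell,d).$$

For $M\in V$, we have $\Phi(X)=\Phi(U)$ and $z(X)=z(U)$. Chebyshev's inequality gives the level. ∎

### B.2. Proof of Proposition 3.2

**A fit with few violations.** For $A\subset\{1,\dots,m\}$, let $v^A$ be the point of least Euclidean norm in

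$$\{v\in V:|X_i-v_i|\le1\text{ for all }i\in A\}.$$

This convex set contains $M$. Put

$$I(A)=\{i\in A:|X_i-v_i^A|=1\},\qquad u(A)=\#\{i\notin A:|X_i-v_i^A|\ge1\}.$$

Almost surely $|I(A)|\le d$ for all $A$, because $V_I+\{\pm1\}^I$ is a null subset of $\mathbb R^I$ when $|I|>d$.

Dropping inactive constraints does not change a convex optimum, so $v^{I(A)}=v^A$. Let $I$ be in the range of $I(\cdot)$. Then $I(A)=I$ exactly when $A$ contains $I$ and avoids the indices counted by $u(I)$. In that case $u(A)=u(I)$. Drawing $A$ with independent inclusion probability $1/4$ gives

$$\sum_I4^{-|I|}(3/4)^{u(I)}=1.$$

From now on, draw $A$ with inclusion probability $1/2$. Then

$$E\big[(3/2)^{u(A)}\mid X\big]=\sum_I2^{-|I|}(3/4)^{u(I)}\le2^d.$$

Let $e=M-v^A$ and $p_i=\min(|e_i|/2,1)$. Given $(A,X_A)$, the mean of $u(A)$ is $\bar u=\sum_{i\notin A}p_i$. Jensen's inequality gives $E(3/2)^{\bar u}\le2^d$.

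**Rounding.** For $i\notin A$, define

$$Y_i=v_i^A+2\big\lfloor(X_i-v_i^A+1)/2\big\rfloor .$$

Let $f_i$ be the fractional part of $e_i/2$. Given $(A,X_A)$, the variables $Y_i-M_i$ are independent and distributed as $2(\mathrm{Bernoulli}(f_i)-f_i)$. They have mean zero, absolute value at most $2$, and variance $4f_i(1-f_i)\le4p_i$.

Let $|t|\le1/4$. We use $e^y\le1+y+y^2$ for $|y|\le1$, and then Jensen's inequality, which applies because $4t^2\le\log(3/2)$:

$$E\exp\Big(t\sum_{i\notin A}s_i(Y_i-M_i)\Big)\le Ee^{4t^2\bar u}\le2^{4dt^2/\log(3/2)}\le e^{7dt^2}.$$

For $i\in A$, define $Y_i$ by exchanging $A$ and its complement. Cauchy–Schwarz combines the two halves and proves the claim. ∎

### B.3. Proof of Theorem 3.3

The test is invariant under shifts in $V$, so assume $M\perp V$. Let $r=\operatorname{dist}_1(M,V)$. By duality, there is $s\perp V$ with $\|s\|_\infty\le1$ and $\langle s,M\rangle=r$.

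Apply Proposition 3.2 to $V+\mathbb RM$, whose dimension is at most $2d$, with $t=\pm k^{1/4}/(8\sqrt d)$. The auxiliary test $\psi=1\{\langle s,Y\rangle>r/2\}$ distinguishes $V$ from $V+M$, with both error probabilities uniformly at most

$$\eta=\exp\big(-(C_\beta/16-1)\sqrt k\big).$$

Let $\mathbb B_b$ be the Euclidean ball of radius $b$ in $V$. Integrate $E_v\psi+E_{v+M}(1-\psi)\le2\eta$ over $v\in\mathbb B_b$. If the $V$-component of $x$ lies in $\mathbb B_{b-\sqrt m}$, the two integrated densities at $x$ equal $2^{-m}\Phi(x)$ and $2^{-m}\Phi(x-M)$. Dividing by $\operatorname{vol}\mathbb B_b$ and letting $b\to\infty$ yields

$$2^{-m}\int_{V^\perp}\min\{\Phi(x),\Phi(x-M)\}\,dx\le2\eta .$$

Put $a=\sqrt{k/\beta}$. The projection of $X$ on $V^\perp$ has density $2^{-m}\Phi(x-M)$, so

$$P\big(\Phi(X)\ge e^{-2a}\Phi(U)\big)\le2\eta e^{2a}\le\beta .$$

Since $M\in V'$, we have $z(X)=z(U)$. By Proposition 3.1, $\log\Phi(U)\le\mu(z(X))+a$ with probability at least $1-\beta$. Outside these two exceptional events,

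$$\log\Phi(X)<\log\Phi(U)-2a\le\mu(z(X))-a,$$

and the test rejects. ∎

### B.4. Proof of Theorem 3.4

From here on, $c$ and $C$ depend only on $R$, $\kappa$ and the noise condition, and $n$ is large. All $o(1)$ terms are uniform in $M$ and $S$.

Let $\Lambda^+=\Lambda(\Lambda^\top\Lambda)^{-1}$. For $\Lambda\in\mathcal B$, the entries of $\Lambda^+$ and $P_\Lambda$ are $O(1/n)$. Hence $B_\Lambda$ and $Q_L$ are bounded on $\ell_1$ and $\ell_\infty$, and the orthogonal projection $I-Q_L$ has diagonal entries $O(1/n)$. With $b=x^\top\Lambda^+$ and $a=B_\Lambda xF^+$, we have

$$x-Q_Lx=\Lambda b^\top+aF^\top,\qquad\|a\|_1+\|b\|_1\le C\|x\|_1/n.\tag{3}$$

**Lemma B.1.** *Let $L=\Lambda F^\top\in\mathcal N$.*

*(a) If $L'=\Lambda'F'^\top\in\mathcal N$, $r=\|L-L'\|_1$ and $v\in V_L$, then*

$$\|B_{\Lambda'}\Lambda\|_1+\|B_{F'}F\|_1\le\frac{Cr}n,\qquad\|Q_{L'}L\|_1\le\frac{Cr^2}{n^2},\qquad\|Q_{L'}v\|_1\le\frac{Cr}{n^2}\|v\|_1 .$$

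*(b) If $\|M-L\|_1\le jn$ for a fixed $j$, then*

$$n^2\rho(M)-Cj^2\le\|Q_LM\|_1\le Cn^2\rho(M)+Cj^2 .$$

*Proof.* (a) The first bound follows from $B_{\Lambda'}\Lambda=B_{\Lambda'}(L-L')F^+$ and its analogue for $F$. The second follows from $Q_{L'}L=(B_{\Lambda'}\Lambda)(B_{F'}F)^\top$. For the third, apply $Q_{L'}$ to (3) with $x=v$.

(b) Use (3) with $x=M-L$. The matrix $(\Lambda+a)(F+b)^\top=M-Q_LM+ab^\top$ has rank at most $R$, which proves the left inequality.

For the right one, let $L'$ attain $\rho(M)$ and put $x=L'-L$, so that $\|x\|_1\le2jn$. The matrix $Z=\Lambda^\top L'F$ equals $\Lambda^\top\Lambda F^\top F+O(jn)$, so $Z^{-1}=O(n^{-2})$. Since $\operatorname{rank}L'\le R$, we have $L'=L'FZ^{-1}\Lambda^\top L'$. Thus $Q_LL'=B_\Lambda xFZ^{-1}\Lambda^\top xB_F$ has $\ell_1$ norm at most $Cj^2$. Finally, $\|Q_L(M-L')\|_1\le Cn^2\rho(M)$. ∎

Under (i), a bounded candidate $x$ violates pixel $i$ with probability between $c|x_i-M_i|$ and $C|x_i-M_i|$, provided $M$ is bounded. The next two lemmas use this fact.

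**Lemma B.2.** *There are constants $J$ and $C_1$ such that, if $\|M\|_\infty\le R\kappa^2+2$, the following hold with probability $1-o(1)$.*

*(a) Every $L'\in\mathcal P$ with at most $Jn$ violations on $A$ satisfies $\|L'-M\|_1\le C_1n$.*

*(b) If $M\in\mathcal N$, some $L'\in\mathcal P$ has at most $Jn$ violations on $A$.*

*Proof.* If $M\in\mathcal N$, some point of $\mathcal P$ lies within distance $n$ of it. Its violation count has mean and variance at most $Cn$. This fixes $J$ and proves (b).

For $j\ge1$, we claim that at most $(Cj)^{4Rn}$ points of $\mathcal P$ lie within distance $jn$ of $M$. Fix one such point $L$. If $j\le c\sqrt n$, Lemma B.1(a) gives $\|Q_LL'\|_1\le n/4$ for each such point $L'$. The points $L'-Q_LL'$ are then $n/2$-separated in a ball of radius $3jn$ in $V_L$. By comparing volumes, there are at most $(1+12j)^{2Rn}$ of them. If $j>c\sqrt n$, use $|\mathcal P|\le(Cn)^{2Rn}$, which follows by rounding the factors to a grid of mesh $c/n$. This proves the claim.

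For $j$ above a constant, Chernoff's bound shows that a point at distance more than $(j-1)n$ has at most $Jn$ violations with probability at most $e^{-cjn}$. For a large integer $C_1$, we have $\sum_{j>C_1}(Cj)^{4Rn}e^{-cjn}=o(1)$, which proves (a). ∎

Let $\mathcal E$ be the event $\|\tilde L-M\|_1\le C_1n$. It depends only on $(A,X_A)$.

**Lemma B.3.** *Let $M=L+G$, with $L=\Lambda F^\top\in\mathcal N$ and $\|G\|_\infty\le R\kappa/n$. There is an event $\mathcal E'$ of probability $1-o(1)$, depending only on $A$, such that*

$$E\big[\|\hat M-M\|_2^2\,1_{\mathcal E\cap\mathcal E'}\big]\le C.$$

*Proof.* Let $\mathcal E'$ be the event that

$$\sum_{w:(h,w)\notin A}F_wF_w^\top\succeq\tfrac12F^\top F$$

for every row $h$, together with the analogous condition for $\Lambda$ in every column. Hoeffding's inequality gives $P(\mathcal E')=1-o(1)$. Condition on $(A,X_A)$ in $\mathcal E\cap\mathcal E'$, and fix a row $h$.

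Every $y\in\operatorname{col}F$ satisfies $\|y\|_\infty\le C\|y\|_2/\sqrt n$. Therefore

$$\sum_{w:(h,w)\notin A}|y_w|\ge\frac{\|y\|_2^2}{2\|y\|_\infty}\ge c\|y\|_1 .$$

For $y\in\operatorname{col}\tilde F$, Lemma B.1(a) gives $\|B_Fy\|_1\le C\|y\|_1/n$. So the lower bound $c\|y\|_1$ also holds on $\operatorname{col}\tilde F$, with a smaller $c$.

Let $\bar x$ be row $h$ of $LP_{\tilde F}$. By Lemma B.1(a), it lies within $\ell_1$ distance $C$ of row $h$ of $M$. The violation count of a candidate $x$ on $A'$ is thus a sum of independent indicators, with mean between $c\|x-\bar x\|_1-C$ and $C\|x-\bar x\|_1+C$. One candidate lies within distance $1$ of $\bar x$, and at most $(Cj)^R$ lie within distance $j$.

By Chernoff's bound, there is $c'>0$ such that, except with probability $Ce^{-cj}$, the nearby candidate has fewer than $c'j$ violations and all candidates beyond distance $j$ have more. Hence the fitted row $\hat x$ satisfies $E\|\hat x-\bar x\|_1^2\le C$. On $\operatorname{col}\tilde F$ we have $\|y\|_2^2\le C\|y\|_1^2/n$. Summing over rows gives $E\|\hat M^r-LP_{\tilde F}\|_2^2\le C$. In the same way, $E\|\hat M^c-P_{\tilde\Lambda}L\|_2^2\le C$.

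Finally,

$$M-\hat M=G+Q_{\tilde L}L+(LP_{\tilde F}-\hat M^r)+(P_{\tilde\Lambda}L-\hat M^c)B_{\tilde F},$$

and the first two terms have $\ell_2$ norm at most $C$. ∎

We now prove the theorem, with $\beta=\alpha/6$.

**Reduction.** If $\|M\|_\infty>R\kappa^2+2$, screening always rejects, so assume otherwise. By Lemma B.2, under the null, screening passes and $\mathcal E$ holds with probability $1-o(1)$. Under an alternative, screening rejects or $\mathcal E$ holds with probability $1-o(1)$. It remains to bound the probability that $\mathcal E$ holds and the volume test errs.

We may fix a nonrandom $L\in\mathcal N$ with $\|M-L\|_1\le Cn$, since otherwise $\mathcal E$ is empty. Take $L=M$ under the null and $L=\Lambda F^\top$ in case (a). On $\mathcal E$, we have $\|L-\tilde L\|_1\le Cn$.

**Approximation by a linear model.** Define

$$M^*=\begin{cases}L-Q_{\tilde L}L&\text{under the null},\\ L-Q_{\tilde L}L+\big(g_{hw}^\top(P_{\tilde F}F)_w\big)_{h,w}&\text{in case (a)},\\ M&\text{in case (b)}.\end{cases}$$

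Then $M^*_T\in V$ under the null. Under the alternatives $M^*_T\in V'$, because $P_{\tilde F}F=\tilde FO$ for some $R\times R$ matrix $O$. On $\mathcal E$, Lemma B.1(a) and the bound $\|g\|_\infty\le1/n$ give $\|M-M^*\|_1\le C$.

The derivative $\Psi'$ is Lipschitz and bounded above and below. For $|e|\le1$, the variable $\Psi(\varepsilon_i+e)$ therefore has density $1/2+O(|e|)$ on an interval with endpoints $\pm1+c_pe+O(e^2)$. Its squared Hellinger distance from $U_i+c_pe$ is at most $Ce^2$. This bound is trivial for $|e|>1$.

Condition on the sets $A,A',T$ and on $X_{A\cup A'}$. The total variation distance between $X'_T$ and $c_pM^*_T+U$ is then at most

$$C\|(M-\hat M)_T\|_2+C\|(M-M^*)_T\|_1.\tag{4}$$

For uniform noise the first term is absent, since $X'=X$. Given $(A,A',X_{A\cup A'})$, each remaining pixel lies in $T$ with probability $3\pi_0$. By Lemma B.3, the expectation of (4) on $\mathcal E\cap\mathcal E'$ is at most $C\sqrt{\pi_0}$. For uniform noise the same holds on $\mathcal E$ without that lemma. Fix $\pi_0$ so that this bound is at most $\beta$. Proposition 3.1 now bounds the type I error by $2\beta+o(1)$.

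**Separation on the sample.** Under an alternative with $C_*\ge1$, put $G_0=Q_LM$. By Lemma B.1(b),

$$\|G_0\|_1\ge n^2\rho(M)/2\ge\sqrt n/2.$$

Also $\|G_0\|_\infty\le C$. Let $\mathcal W=V_L+\mathbb RG_0$. For $x=v+tG_0\in\mathcal W$, we have $Q_Lx=tG_0$, so $\|v\|_1+|t|\|G_0\|_1\le C\|x\|_1$.

Let $\omega$ have independent random signs on $T$ and zeros elsewhere. Symmetrization and the contraction principle (Ledoux & Talagrand, 1991) give

$$E\sup_{\substack{x\in\mathcal W\\\|x\|_1\le1}}\big|\|x_T\|_1-\pi_0\|x\|_1\big|\le4E\sup_{\substack{x\in\mathcal W\\\|x\|_1\le1}}|\langle\omega,x\rangle|\le CE\|(I-Q_L)\omega\|_\infty+C\frac{\|G_0\|_2}{\|G_0\|_1}.$$

The coordinates of $(I-Q_L)\omega$ are sub-Gaussian with variance parameter $O(1/n)$. The right side is thus $O(\sqrt{\log n/n}+n^{-1/4})$. So with probability $1-o(1)$,

$$\|x_T\|_1\ge\tfrac12\pi_0\|x\|_1\quad\text{for all }x\in\mathcal W.\tag{5}$$

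Suppose that (5) and $\mathcal E$ hold. For $\tilde v\in V_{\tilde L}$, put

$$u=\tilde v-(L-Q_{\tilde L}L)\in V_{\tilde L},\qquad x=(M-L)-(u-Q_Lu)\in\mathcal W .$$

Then $M-\tilde v=x-Q_Lu+Q_{\tilde L}L$. Since $Q_Lx=G_0$, we have $\|x\|_1\ge c\|G_0\|_1$. Lemma B.1(a) gives $\|Q_Lu\|_1\le C\|u\|_1/n$, while $\|u-Q_Lu\|_1\le\|x\|_1+Cn$. Hence $\|Q_Lu\|_1\le C\|x\|_1/n+C$, and

$$\|(M^*-\tilde v)_T\|_1\ge(\pi_0/2-C/n)\|x\|_1-C\ge c\pi_0n^2\rho(M).$$

We have $n^2\tau_{n,D}=\sqrt n\min(D,n)^{1/4}$ and $n^2\cdot n^{-5/4}=n^{3/4}$. For large $C_*$, the vector $c_pM^*_T$ therefore satisfies the hypothesis of Theorem 3.3 in both cases. With (4), the type II error is at most $3\beta+o(1)$. The risk is at most $5\beta+o(1)\le\alpha$. ∎

### B.5. Proof of Theorem 3.5

Let $f_\delta$ be the density proportional to $(1-16x^2/\delta^2)_+^4$.

**Lemma B.4.** *Let $\zeta$ have independent coordinates with density $f_\delta$, and let $\xi\sim N(0,\Sigma)$ be independent of $\zeta$. Then*

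$$\operatorname{TV}(\zeta,\zeta+\xi)\le C\delta^{-2}\|\Sigma\|_2,$$

*where $\|\Sigma\|_2$ is the Frobenius norm and $C$ is absolute.*

*Proof.* Let $f$ be the joint density of $\zeta$, and put $\mathcal Lf=\sum_{i,j}\Sigma_{ij}\partial_i\partial_jf$. By Gaussian integration by parts, the density of $\zeta+\sqrt t\,\xi$ has $t$-derivative $\frac12E\,\mathcal Lf(\cdot-\sqrt t\,\xi)$. The total variation distance is thus at most $\int|\mathcal Lf|$.

With $s_1=f_\delta'/f_\delta$ and $s_2=f_\delta''/f_\delta$,

$$\int|\mathcal Lf|=E\Big|2\sum_{i<j}\Sigma_{ij}s_1(\zeta_i)s_1(\zeta_j)+\sum_i\Sigma_{ii}s_2(\zeta_i)\Big|.$$

Both scores have mean zero, so the terms are orthogonal. Also $Es_1^2\le C\delta^{-2}$ and $Es_2^2\le C\delta^{-4}$. Cauchy–Schwarz finishes the proof. ∎

Assume $\nu\ge1$ without loss of generality. Set

$$\beta=\alpha/10,\qquad\theta=\beta/n,\qquad\delta=\theta/(2\nu),\qquad\sigma=c_1\tau_{n,D},$$

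where $c_1\le1$ is chosen below.

**The priors.** Let $\Lambda_0$ have first column $\mathbf 1$ and random signs in its other columns. By Hoeffding's inequality, we can fix a realization such that $\Lambda_0^\top\Lambda_0=n(I+o(1))$ and

$$\|P_{\Lambda_0}\chi\|_2^2\le C\log n/n\tag{6}$$

for every nonconstant Fourier vector $\chi$ of unit norm. Put $L_0=\Lambda_0\Lambda_0^\top$.

Draw $a_1,\dots,a_n,b_1,\dots,b_n$ independently from $f_\delta$. Form $\Lambda$ and $F$ by adding $a$ and $b$, respectively, to the first column of $\Lambda_0$. Both lie in $\mathcal B$. Independently, let $\gamma\in\mathcal U_S$ be a centered Gaussian image with

$$E\gamma_i\gamma_j=\sigma^2K(i-j),\qquad K(x)=D^{-1}\sum_{u\in S}e^{2\pi\mathrm i\langle u,x\rangle/n}.$$

Then $K(0)=1$ and $\sum_xK(x)^2=n^2/D$. For $\iota\in\{0,1\}$, take $g_{hw}=(\iota\gamma_{hw},0,\dots,0)^\top$. The resulting image is

$$M^\iota=L_0+\Delta^\iota+\Gamma^\iota,\qquad\Delta^\iota_{hw}=a_h+b_w+\iota\gamma_{hw},\qquad\Gamma^\iota_{hw}=(a_h+\iota\gamma_{hw})b_w .$$

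We always have $M^0\in\mathcal N$. Since $\sigma\le n^{-5/4}$, the bound $\|\gamma\|_\infty\le\delta/2$ holds with probability $1-o(1)$. In that case,

$$\|g\|_\infty\le1/n,\qquad\|\Delta^\iota\|_\infty\le\delta,\qquad\|\Gamma^\iota\|_1\le n^2\delta^2\le\beta/\nu.\tag{7}$$

**Size of the anomaly.** Each pixel satisfies $P(|\gamma_i|\le\beta\sigma)\le\beta$. By Markov's inequality, $\|\gamma\|_1\ge\beta n^2\sigma/2$ with probability at least $1-2\beta$. Expanding $\gamma$ in Fourier vectors and using (6) gives

$$E\|\gamma-Q_{L_0}\gamma\|_2^2\le Cn\sigma^2\log n.$$

Thus $E\|\gamma-Q_{L_0}\gamma\|_1=o(n^2\sigma)$. Moreover, $Q_{L_0}M^1=Q_{L_0}(\gamma+\Gamma^1)$ and $n^2\sigma\to\infty$. By (7) and Lemma B.1(b),

$$P\big(M^1\in\mathcal A(S,c\beta\sigma)\big)\ge1-2\beta-o(1).\tag{8}$$

**Erasing most pixels.** Shifting a density of variation at most $\nu$ by $e$ moves it by at most $\nu|e|/2$ in total variation distance. By (7), removing $\Gamma^\iota$ changes each mixture law of $X$ by at most $\beta+o(1)$.

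Let $p$ be the error density at one pixel, and let $w(x)$ be its variation on $[x-\delta,x+\delta]$. Then $p(x-e)\ge(p(x)-w(x))_+$ for all $|e|\le\delta$, and $\int w\le2\delta\nu=\theta$. Hence

$$p(\cdot-e)=(1-\theta)p^\circ+\theta p^e\qquad(|e|\le\delta)$$

for probability densities $p^\circ$ and $p^e$, where $p^\circ$ does not depend on $e$.

Let $\Omega$ contain each pixel independently with probability $\theta$, independently of the priors. Whenever (7) holds, we can simulate $\Delta^\iota+\varepsilon$ from $(\Omega,\Delta^\iota_\Omega)$. The two mixture laws $P_0,P_1$ of $X$ therefore satisfy

$$\operatorname{TV}(P_0,P_1)\le2\beta+o(1)+E_\Omega\operatorname{TV}(\Delta^0_\Omega,\Delta^1_\Omega).\tag{9}$$

**Absorbing the anomaly on a forest.** View $\Omega$ as a bipartite graph on rows and columns. It contains a cycle with probability at most $\sum_{j\ge2}(n\theta)^{2j}\le\beta$.

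Suppose that $\Omega$ is a forest, and root each tree. Define $\xi$ on the vertices by setting it to zero at the roots and solving $\xi_h+\xi_w=\gamma_{hw}$ along the edges. With $\zeta=(a,b)$, the same map sends $\zeta$ to $\Delta^0_\Omega$ and $\zeta+\xi$ to $\Delta^1_\Omega$. Given $\Omega$, the vector $\xi$ is centered Gaussian and independent of $\zeta$. Call its covariance $\Sigma$.

On a tree with $t$ vertices, the linear map from $\gamma$ to $\xi$ has entries in $\{0,\pm1\}$, so its operator norm is at most $t$. Let $t_i$ be the number of vertices in the component of edge $i$. Bounding $\Sigma$ block by block gives

$$\|\Sigma\|_2^2\le\sigma^4\sum_{i,j\in\Omega}t_i^2t_j^2K(i-j)^2 .$$

Given $i,j\in\Omega$, both $t_i$ and $t_j$ are at most the sum of the component sizes of their endpoints in $\Omega\setminus\{i,j\}$. Exploring a component shows that its size exceeds $t$ with probability at most $P(\mathrm{Bin}(nt,\theta)\ge t)\le(e\beta)^t$. Thus $E[t_i^2t_j^2\mid i,j\in\Omega]\le C$, and

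$$E\big[\|\Sigma\|_2^2\,1_{\text{forest}}\big]\le C\sigma^4\Big(n^2\theta+\frac{n^4\theta^2}D\Big)\le\frac{C\sigma^4n^2}{\min(D,n)}=\frac{Cc_1^4}{n^4}.$$

By Lemma B.4, the last term of (9) is at most $\beta+Cc_1^2\nu^2/\beta^2$. Choose $c_1$ so that this is at most $2\beta$. With $c_*=c\beta c_1$, (8) and (9) give

$$\operatorname{Risk}(\mathcal A(S,c_*\tau_{n,D}))\ge1-6\beta-o(1)\ge1-\alpha .$$

The unrestricted bound follows by taking $S=(\mathbb Z_n\setminus\{0\})^2$. ∎

The same priors show that the order in Theorem 3.3 is sharp. Take $V=\{(a_h+b_w)_{h,w}\}$, of dimension $2n-1$, and $V'=V+\mathcal U_S$. Then $\Delta^0\in V$ and $\Delta^1\in V'$. Centering rows and columns annihilates $V$, fixes $\gamma$, and has $\ell_1$ operator norm at most $4$. Hence $\operatorname{dist}_1(\Delta^1,V)\ge\|\gamma\|_1/4$, which is at least $\beta c_1\sqrt n\min(D,n)^{1/4}/8$ with probability at least $1-2\beta$.
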